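# How Many Samples Does a Needle in a Temporally Evolving Haystack Cost? A Four-Subspace Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse difference between two Gaussian graphical models can be found with very few samples, even when both models are dense. Longitudinal studies ask instead whether the *change over time* differs between two groups. With two visits, this is a difference in differences of four $p\times p$ precision matrices. We show that this problem has a sharp phase transition, located where the ranks of the four sample covariance matrices add up to $2p$. For equal sample sizes $n$, the transition is at $n=p/2$.

Above the transition we give polynomial-time procedures that detect, scan for and estimate sparse differences in trend at parametric rates. All four sample covariance matrices may be singular, and the baselines and the shared trend may be dense. Below the transition, every test is polynomially slower, even for a single edge whose location is known. With $p^{1-\varepsilon}$ samples, such an edge can have constant strength and still be undetectable.

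## 1. Introduction

A Gaussian graphical model describes $p$ features through the precision matrix, whose entries measure conditional dependence (Lauritzen, 1996). With fewer than $p$ samples the sample covariance cannot be inverted, and the usual remedy is to assume a sparse graph (Friedman et al., 2008). In many comparative studies, however, the graph itself is a nuisance. Only its differences across conditions are of interest, and only these are expected to be sparse.

*Trends in Graphical Models.* Related or time-varying sparse graphs can be estimated jointly (Zhou et al., 2010; Danaher et al., 2014). Mehta et al. (2017) asked how to find a small set of features whose dependence *evolves differently* in two groups. They fit trajectories to blocks of the covariance matrix and scan a size-corrected $\chi^2$ statistic over regions of a graph. Their guarantee starts from slope estimates that are centered and normal with known covariance. This leaves open whether estimates of that quality exist for the conditional dependence structure, which involves all $p$ features at once.

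*Sparse Differences of Dense Models.* For two populations, Zhao et al. (2014) use the identity $\Sigma_1(\Omega_1-\Omega_2)\Sigma_2=\Sigma_2-\Sigma_1$ to estimate a sparse difference of precision matrices directly. The required sample size is logarithmic in $p$. See also Liu et al. (2014), Yuan et al. (2017) and the survey of Shojaie (2021). Applied to trends, these methods need the change within each group to be sparse. This fails when both groups undergo a widespread common change, such as aging. The alternative of inverting each sample covariance needs more than $p$ samples per group and visit.

*The Price of a Dense Nuisance.* Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unknown dense covariance prevents consistent estimation of the residual variance of a regression when the sample size is polynomially smaller than $p$. A recent preprint (arXiv:2612.26386) rules out the parametric rate for a related regression functional. These results concern one population. In our problem the null hypothesis imposes $p(p+1)/2$ equations across populations. For two populations such equations remove the dependence on dimension altogether. We determine how much they help for four.

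In short, we provide **(i)** an estimating equation for the difference in trends that eliminates all nuisance matrices once the total sample rank exceeds $2p$, **(ii)** a scan test and a sparse estimator built on it, and **(iii)** a lower bound showing that no method attains the parametric rate below $2p$.

Section 2 states the phase transition. Section 3 constructs the estimating equation, and Section 4 uses it for localization. Section 5 gives the lower bound. The longer proofs are in the Appendix.

## 2. Characterizing the Detection Limit

We observe four independent data matrices $X_j\in\mathbb R^{n_j\times p}$, one for each *cell* of the design. The rows of $X_j$ are i.i.d. $N(0,\Omega_j^{-1})$. Cells 3 and 1 are the earlier and later visits of the first group. Cells 2 and 4 are those of the second group. We write $N=\sum_j n_j$, $\langle A,B\rangle=\operatorname{tr}A^\top B$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

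Fix $\kappa>1$. The only assumption on the individual matrices is
$$\kappa^{-1}I\preceq\Omega_j\preceq\kappa I. \tag{1}$$

**Definition 1.** The *difference in trends* is
$$\Delta=(\Omega_1-\Omega_3)-(\Omega_4-\Omega_2)=\sum_j s_j\Omega_j,\qquad s=(1,1,-1,-1).$$

The simplest needle is one edge at a known place. Let $E^*$ have ones in positions $(1,2)$ and $(2,1)$ and zeros elsewhere.

**Definition 2.** The *detection limit* $\delta^*$ is the infimum of those $\delta>0$ for which some test of
$$H_0:\Delta=0\qquad\text{vs.}\qquad H_1:\Delta=\delta'E^*\text{ with }|\delta'|\ge\delta$$
has worst-case Type 1 and Type 2 errors, over (1), summing to at most $1/2$.

**Theorem 3.** *Let $p\to\infty$. In (a) and (b), suppose that $n_j/p\to\nu_j\in(0,\infty)$, and put $\rho=\sum_j\min(\nu_j,1)$.*

*(a) If $\rho>2$, then $\delta^*\asymp p^{-1/2}$, and a polynomial-time test attains this rate.*

*(b) If $\rho<2$, then $\delta^*\ge c\,p^{-\omega/2}$ for all large $p$, where $c>0$ and $\omega<1$ depend only on $\nu$ and $\kappa$. For fixed $\nu$, we have $\omega=O(1/\log\kappa)$ as $\kappa\to\infty$.*

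*(c) If $N\le p^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, then $\liminf\delta^*>0$.*

For $n_j=n$, the transition is at $n=p/2$. Just above it, the rate has exponent $1/2$ for every $\kappa$. Just below it, the exponent is close to zero when $\kappa$ is large.

**Remark 4.** Two populations have no such transition. If $\Omega_1-\Omega_2=\delta E^*$, the identity of Zhao et al. restricts to the leading $2\times2$ blocks. So $O_\kappa(\delta^{-2})$ samples suffice in any dimension.

Our proofs also settle the intermediate case, which asks whether the trend of one group over three equally spaced visits is linear.

**Corollary 5.** *For three samples with $n_j/p\to\nu_j\in(0,\infty)$ and $\Delta=\Omega_1+\Omega_2-2\Omega_3$, conclusion (a) holds if $\nu_1+\nu_2+\nu_3>1$, and conclusion (b) holds if $\nu_1+\nu_2+\nu_3<1$.*

## 3. Test Statistics for Differences in Trends

Sections 3 and 4 use the following condition.

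**Assumption 6 (Rank surplus).** For some $\varepsilon\in(0,1)$, we have $\min_jn_j\ge\varepsilon p$ and $\sum_j\min(n_j,p)\ge(2+\varepsilon)p$.

We discard rows so that $n_j\le p$ for all $j$. In these two sections and their proofs, positive constants $c,C$ depend only on $\varepsilon$ and $\kappa$, and $p$ exceeds such a constant.

### 3.1 A Pooled Regression

Attach to the four cells the unit vectors
$$u_1=(1,0)^\top,\quad u_2=(0,1)^\top,\quad u_3=(1,1)^\top/\sqrt2,\quad u_4=(1,-1)^\top/\sqrt2.$$
Let $J$ be the rotation of $\mathbb R^2$ by a right angle. Put $U_j=u_j\otimes I_p$ and $\tilde U_j=(Ju_j)\otimes I_p$. Then
$$\sum_jU_jU_j^\top=2I,\qquad\sum_js_jU_jU_j^\top=0. \tag{2}$$

Let $X\in\mathbb R^{N\times p}$ stack the $X_j$, and let $W\in\mathbb R^{N\times2p}$ stack the matrices $X_jU_j^\top/\sqrt p$. Let $S$ be the diagonal matrix with entry $s_j$ on the rows of cell $j$. We regress $SW$ on $W$ and keep the residuals:
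$$V=\big(I-W(W^\top W)^{-1}W^\top\big)SW,\qquad K=V^\top V.$$
This regression has $N$ observations and $2p$ regressors, which is where the threshold enters. Write $V_j$ for the rows of $V$ in cell $j$.

**Definition 7.** For symmetric $p\times p$ matrices $A$ and $E$, set
$$\mathcal K(A,E)=\tfrac14\big\langle J\otimes A,\;K(J\otimes E)K\big\rangle .$$
Let $H^E\in\mathbb R^{N\times p}$ stack the blocks $H^E_j=-V_j(J\otimes E)K\tilde U_j/\sqrt p$, and let $b(E)$ be its divergence as a function of $X$:
$$b(E)=\sum_{a,i}\partial H^E_{ai}/\partial X_{ai}.$$

The form $\mathcal K$ is symmetric and positive semidefinite, and $b$ is linear. Both are computed from the data by matrix products, traces and one inversion (see Appendix A.2).

**Proposition 8.** *Whenever $W$ has full column rank,* $\ \mathcal K(\Delta,E)=\sum_j\langle X_j\Omega_j,H_j^E\rangle$.

*Proof.* Put $T_j=X_j^\top V_j/\sqrt p$. The normal equations $W^\top V=0$ say that $\sum_jU_jT_j=0$. Hence
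$$K=W^\top SV=\sum_js_jU_jT_j=2(U_1T_1+U_2T_2)=-2(U_3T_3+U_4T_4).$$
Since $u_1\perp u_2$ and $u_3\perp u_4$, we get $U_j^\top K=2s_jT_j$ for all four $j$.

For every $j$ we also have $J\otimes A=\tilde U_jAU_j^\top-U_jA\tilde U_j^\top$. As $K(J\otimes E)K$ is skew-symmetric,
$$\mathcal K(A,E)=-\tfrac12\big\langle A,\,U_j^\top K(J\otimes E)K\tilde U_j\big\rangle=s_j\langle X_jA,H_j^E\rangle .$$
Take $A=s_j\Omega_j$ and sum over $j$. ∎

### 3.2 Signal and Noise

For a compactly supported Lipschitz field $F(X)$ with blocks $F_j$, Gaussian integration by parts (Stein, 1981) gives
$$\mathbb E\operatorname{div}F=\mathbb E\sum_j\langle X_j\Omega_j,F_j\rangle. \tag{3}$$
The use of (3) as an estimating equation is familiar from score matching (Hyvärinen, 2005). By Proposition 8, our particular field makes the right-hand integrand depend on the four precision matrices only through $\Delta$. So $b(\cdot)$ is a noisy observation of $\mathcal K(\Delta,\cdot)$.

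**Lemma 9.** *Under Assumption 6 there is an event $\mathcal A$ of probability at least $1-C\mathrm e^{-p}$ with the following properties.*

*(a) On $\mathcal A$, the matrix $W$ has full column rank and $\mathcal K(A,A)\le C\|A\|_F^2$ for all symmetric $A$. Moreover $\mathcal K(A,A)\ge c\|A\|_F^2$ whenever $A$ has at most $\varepsilon p/4$ nonzero rows.*

*(b) For each fixed symmetric $E$ and each $t\ge1$,*
$$\mathbb P\Big(\mathcal A\cap\big\{|b(E)-\mathcal K(\Delta,E)|>Ct\|E\|_F/\sqrt p\big\}\Big)\le\mathrm e^{-t^2}.$$

This proves Theorem 3(a). The test that rejects when $|b(E^*)|>C/\sqrt p$ detects every $|\delta'|\ge C'/\sqrt p$. Conversely, start from four identity matrices and replace $\Omega_1$ by $I+\delta E^*$. The Kullback–Leibler divergence is $O(n_1\delta^2)$, so Pinsker's inequality gives $\delta^*\gtrsim p^{-1/2}$.

For the first half of Corollary 5, divide $X_3$ by $\sqrt2$ and simulate a fourth sample of size $p$ from $N(0,I)$. The four-cell contrast is then $\Delta-I$. Apply Lemma 9 with $2\kappa$ in place of $\kappa$, and use the statistic $b(E^*)+\mathcal K(I,E^*)$.

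## 4. Localizing Group Differences Above the Threshold

Let $(E_e)$ be the standard orthonormal basis of the symmetric matrices, indexed by the entries $e$ on or above the diagonal. Sparsity and $\|\cdot\|_1$ refer to coordinates in this basis. Write $b_e=b(E_e)$ and $H^e=H^{E_e}$.

A *region* $R$ is a nonempty set of entries, for example the edges of a ball subgraph. To form a $\chi^2$-type statistic on $R$ we need the unknown variances of the $b_e$. A second use of (3) supplies them.

**Definition 10.** The *regional statistic* is
$$L_R=\frac{p}{\sqrt{|R|}}\sum_{e\in R}(b_e^2-v_e),\qquad v_e=-\langle H^e,\nabla_Xb_e\rangle .$$

**Theorem 11.** *Under Assumption 6, the following hold for suitable constants $c$, $C$ and $C_1$.*

*(a) Let $\mathcal R$ be any fixed family of regions of size at most $p^{2/3}$, with weights $\pi_R>0$ summing to at most one. For $\alpha\in(0,1/3)$, put $t_R=\sqrt{\log(1/(\alpha\pi_R))}$, and flag $R$ when*
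$$L_R>C_1\big(t_R+t_R^2/\sqrt{|R|}\big).$$
*If $\Delta=0$, some region is flagged with probability at most $\alpha+C\mathrm e^{-p}$. If $\Delta$ is supported in $R\in\mathcal R$ and*
$$p\|\Delta\|_F^2\ge C\big(t_R\sqrt{|R|}+t_R^2\big),$$
*then $R$ is flagged with probability at least $1-\alpha-C\mathrm e^{-p}$.*

*(b) Let $\hat\Delta$ solve the linear program*
$$\min\|A\|_1\quad\text{subject to}\quad\max_e|\mathcal K(A,E_e)-b_e|\le C_1\sqrt{(\log p)/p}.$$
*If $\Delta$ has at most $k\le cp$ nonzero coordinates, then with probability at least $1-C/p$,*
$$\|\hat\Delta-\Delta\|_F\le C\sqrt{k(\log p)/p}.$$

*Summary.* The workflow is to run one pooled regression, compute $b$ and $v$, and then scan or solve a linear program. Part (a) has the form of the detection condition of Mehta et al. (2017), with the weights providing the size correction, but it is proved from the raw samples. Part (b) is a Dantzig selector (Candès and Tao, 2007) and is the counterpart for trends of the estimator of Zhao et al. (2014). Neither part requires an estimate of any $\Omega_j$.

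## 5. Hiding a Needle Below the Threshold

The quantity $\sum_j\min(n_j,p)-2p$ is the *defect* of the four sample row spaces in the classification of quadruples of subspaces by Gelfand and Ponomarev (1972). We do not use that classification, but the same quantity controls the following construction. It is a weighted relative of known constructions of projections with a prescribed sum (Kruglyak et al., 2002; Casazza et al., 2011).

**Lemma 12.** *Let $w_j>0$ satisfy $\sum_j\min(w_j,1)<2$. After relabeling the cells in a way that changes at most the sign of $\Delta$, there are positive semidefinite matrices $M_j$ on some $\mathbb R^L$, a unit vector $f$ and $\tau>0$ such that*
$$\sum_js_jM_j=0,\qquad M_1f=M_2f=\tau f,\qquad\max_j\|M_j\|=1, \tag{4}$$
*and $\sum_jw_jP_j\prec I$, where $P_j$ is the orthogonal projection onto the range of $M_j$.*

For $0\le z<1$, the precision matrices
$$D_j(z)=I+\frac z{1-z}M_j$$
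satisfy the null hypothesis. Put $Z_j(z)=D_j(z)^{-1}-I$. This matrix vanishes on $\ker M_j$. On the eigenspace of $M_j$ with eigenvalue $\sigma\in(0,1]$, it acts as
$$-\frac{\sigma z}{1-(1-\sigma)z}. \tag{5}$$
We use (5) to define $Z_j$ for complex $z$. The precision matrices have a pole at $z=1$, while the covariance matrices continue analytically past it. The next result turns this mismatch into a lower bound.

Put $\lambda=\sqrt\kappa$, $\beta=\min(2,\lambda)$ and $\Lambda=2\mathrm e\beta/(\beta-1)$.

**Proposition 13.** *Fix $\kappa>1$, $q\in(0,1)$, $\bar w<\infty$ and positive semidefinite matrices satisfying (4). Let $m=\lceil\log^2p\rceil$. Suppose that $w_j\le\bar w$ and $r>1$, which may depend on $p$, are such that the $Z_j$ have no pole in $|z|\le r$ and*
$$n_j+2m\le w_j(p-2m),\qquad\sum_jw_jZ_j(z)^*Z_j(z)\preceq qI\quad\text{for }|z|\le r. \tag{6}$$
*Then for $p\ge p_0$,*
$$\delta^*\ge c\,p^{-\omega/2},\qquad\omega=\frac{\log\Lambda}{\log\Lambda+\log\Gamma},\qquad\Gamma=1+\frac{\lambda(r-1)}\beta\ge r,$$
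*where $c>0$ and $p_0$ depend only on the fixed quantities.*

As in Verzelen and Gassiat (2018) and Kong and Valiant (2018), the proof compares randomly rotated models whose spectral moments nearly agree. Polynomials indexed by walks also appear in the latter paper. To locate the threshold exactly, we control products of four non-commuting matrices with the sharp constant for each factor.

*Proof of Theorem 3(b).* Choose $w_j>\nu_j$ with $\sum_j\min(w_j,1)<2$, and apply Lemma 12. The function (5) has no pole in the closed unit disc and has modulus at most one there. Hence $\sum_jw_jZ_j^*Z_j\preceq\sum_jw_jP_j\prec I$ on that disc.

By continuity, (6) holds for large $p$ with some $q<1$ and $r>1$ that do not depend on $\kappa$. Thus $\omega<1$. For $\kappa\ge4$ we have $\Lambda=4\mathrm e$ and $\Gamma\ge\sqrt\kappa(r-1)/2$, so $\omega=O(1/\log\kappa)$. ∎

*Proof of Theorem 3(c).* Take $L=1$ and all $M_j=1$, so that $Z_j(z)=-z$. For large $p$, (6) holds with $w_j=p^{-\varepsilon/2}$, $r=p^{\varepsilon/4}/3$ and $q=4/9$. Since $\omega\le\log\Lambda/\log r$, we get $\delta^*\ge c\Lambda^{-3/\varepsilon}$ for large $p$. ∎

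The proof of Proposition 13 uses only (4), $s_1=s_2=1$ and $\sum_js_j=0$. It therefore applies to three cells with $s=(1,1,-2)$ and $M_1=M_2=M_3=1$. If $\sum_j\nu_j<1$, then (6) holds for some $r>1$. This gives the second half of Corollary 5.

## 6. Conclusions

Comparing trends of dense graphical models is much harder than comparing two such models, yet it needs only half the samples that inverting each covariance would require. The parametric rate becomes available when the total sample rank passes $2p$, and one pooled regression then eliminates the nuisance.

Our results concern independent Gaussian samples, with trends measured linearly in the precision matrix. They do not cover repeated measurements on the same subjects or the Riemannian slopes of Mehta et al. (2017). The critical case $\rho=2$, the exact exponent below it, and the threshold for two groups with more visits remain open.

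## Appendix A. Technical Proofs

### A.1 Proof of Lemma 9(a)

Call $v\in\mathbb R^2\otimes\mathbb R^p$ *sparse* if it lies in $\mathbb R^2\otimes\mathbb R^F$ for a set $F$ of at most $\varepsilon p/4$ features. Let $\mathcal A$ be the event that $\|X\|\le C_0\sqrt p$ and
$$|SWv-Wv'|^2\ge c_0^2\big(|v|^2+|v'|^2\big)\quad\text{for all sparse }v\text{ and all }v'\in\mathbb R^{2p}. \tag{7}$$

On $\mathcal A$, taking $v=0$ shows that the smallest singular value $s_{\min}(W)$ is at least $c_0$. Minimizing over $v'$ gives $v^\top Kv\ge c_0^2|v|^2$ for sparse $v$. Suppose $A$ is supported on $F\times F$, and let $K_F$ be the compression of $K$ to $\mathbb R^2\otimes\mathbb R^F$. Then
$$\mathcal K(A,A)=\tfrac14\|K_F^{1/2}(J\otimes A)K_F^{1/2}\|_F^2\ge\tfrac12c_0^4\|A\|_F^2 .$$
The upper bound follows from $\|K\|\le\|W\|^2\le2C_0^2$.

It remains to bound $\mathbb P(\mathcal A^c)$. The standard bound on the norm of a Gaussian matrix gives $\|X\|\le C_0\sqrt p$ with probability at least $1-\mathrm e^{-p}$. For (7), put $y_j=U_j^\top(s_jv-v')$. By (2),
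$$p\,|SWv-Wv'|^2=\sum_j|X_jy_j|^2,\qquad\sum_j|y_j|^2=2|v|^2+2|v'|^2 .$$
So it suffices to exclude tuples $y$ of this form with $\max_j|y_j|=1$ and $\max_j|X_jy_j|\le\theta\sqrt p$. Here $\theta=2^{-h}$, with a large integer $h$ chosen below.

Let $\ell_j$ be the least nonnegative integer with $|y_j|\le2^{\ell_j}\theta$. Classify the tuples by $(F,\ell)$, which gives at most $2^p(h+1)^4$ classes. Fix a class, and index the cells so that $\ell_1\le\ell_2\le\ell_3\le\ell_4=h$.

*Size of a net.* Outside $F$ we have $y_j=-U_j^\top v'$. Any two of the $u_j$ form a basis of $\mathbb R^2$. So outside $F$, the vectors $y_3,y_4$ are fixed linear combinations of $y_1,y_2$ with bounded coefficients. Thus $y$ is a Lipschitz function of $(y_1,y_2,y_3|_F,y_4|_F)$. By a volume bound, a maximal $\theta$-separated subset of the class has at most
$$C^p\,2^{p(\ell_1+\ell_2)+2|F|h}$$
points.

*Small-ball probability.* Suppose the class contains a tuple to be excluded and $\|X\|\le C_0\sqrt p$. Then some net point satisfies $|X_jy_j|\le(1+C_0)\theta\sqrt p$ for every $j$.

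For a fixed net point with $\ell_j\ge1$, the coordinates of $X_jy_j$ are i.i.d. normal with standard deviation at least $2^{\ell_j-1}\theta/\sqrt\kappa$. Since $p\le n_j/\varepsilon$, the $j$th condition has probability at most $(C2^{-\ell_j})^{n_j}$. This bound is trivial for $\ell_j=0$. By independence, the class contributes probability at most
$$C^p\,2^{\varphi(\ell)+\varepsilon ph/2},\qquad\varphi(\ell)=p(\ell_1+\ell_2)-\sum_jn_j\ell_j,$$
where $C$ does not depend on $h$.

*The rank surplus.* The vector $\ell$ is a nonnegative combination of $(1,1,1,1)$, $(0,1,1,1)$, $(0,0,1,1)$ and $(0,0,0,1)$, with coefficients summing to $h$. At the first two, $\varphi\le2p-N\le-\varepsilon p$, because $n_1\le p$. At the last two, $\varphi\le-n_4\le-\varepsilon p$. Hence $\varphi(\ell)\le-\varepsilon ph$.

The total probability is at most $(h+1)^4(2C)^p2^{-\varepsilon ph/2}$. This is below $\mathrm e^{-p}$ when $h$ is a large enough constant. ∎

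### A.2 Proof of Lemma 9(b)

Put $Y=X/\sqrt p$. All Lipschitz constants below are with respect to $Y$ in the Frobenius norm.

*Truncation.* Let
$$\mathcal G=\{\|Y\|\le2C_0,\ s_{\min}(W)\ge c_0/2\}.$$
Choose a $C$-Lipschitz function $\chi$ with values in $[0,1]$ that equals one on $\mathcal A$ and vanishes outside $\mathcal G$. A product of piecewise linear functions of $\|Y\|$ and $s_{\min}(W)$ will do.

Let $\bar{\mathbb P}$ have density $\chi/\mathbb E\chi$ with respect to $\mathbb P$. Then $\mathbb P(\mathcal A\cap\cdot)\le\bar{\mathbb P}\le2\mathbb P$. If $G$ is $\ell$-Lipschitz on $\mathcal G$, extend it to an $\ell$-Lipschitz function everywhere. Gaussian concentration for the extension, together with $\bar{\mathbb P}\le2\mathbb P$, gives for $t\ge1$
$$\bar{\mathbb P}\big(|G-\bar{\mathbb E}G|>C\ell t/\sqrt p\big)\le\mathrm e^{-t^2},\qquad\bar{\mathbb E}(G-\bar{\mathbb E}G)^2\le C\ell^2/p. \tag{8}$$

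*Regular functions.* A *monomial* is a product of boundedly many factors. Each factor is $Y$, $Y^\top$, $(W^\top W)^{-1}$, or a deterministic matrix of norm at most $C$ and dimensions at most $4p$. The matrices $W$, $V$ and $K$ are sums of boundedly many monomials.

On $\mathcal G$, a monomial has operator norm at most $C$ and is $C$-Lipschitz into the Frobenius norm. This follows by telescoping and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$.

Call a function *$E$-regular* if it is a sum of boundedly many terms
$$\operatorname{tr}\big((J\otimes E)B\big)\cdot p^{-1}\operatorname{tr}B',$$
where $B,B'$ are monomials. On $\mathcal G$, the first factor is $C\|E\|_F$-Lipschitz and is bounded by $C\sqrt{\operatorname{rank}E}\,\|E\|_F$. The second is $Cp^{-1/2}$-Lipschitz and is bounded by $C$. Therefore an $E$-regular function is $C\|E\|_F$-Lipschitz on $\mathcal G$. When $E=E_e$, it is also bounded by $C$ there.

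*The noise is regular.* The field $\sqrt pH^E$ is a sum of boundedly many products $B(J\otimes E)B'$. Its derivative in a direction $\dot Y$ is a sum of terms $A_1\dot YA_2$ and $A_1\dot Y^\top A_2$, in which exactly one of $A_1,A_2$ contains $J\otimes E$. As linear maps of $\dot Y$, these have traces $\operatorname{tr}A_1\operatorname{tr}A_2$ and $\operatorname{tr}(A_1^\top A_2)$, respectively.

Hence $b(E)=p^{-1}\operatorname{div}_Y(\sqrt pH^E)$ is $E$-regular. So is $\mathcal K(\Delta,E)$, because $\|\Delta\|\le4\kappa$. Thus
$$\xi(E):=b(E)-\mathcal K(\Delta,E)$$
is $C\|E\|_F$-Lipschitz on $\mathcal G$.

*The noise is nearly centered.* Apply (3) to $\chi H^E$ and use Proposition 8. Since $\nabla\chi=0$ almost everywhere on $\mathcal A$,
$$\mathbb E[\chi\,\xi(E)]=-\mathbb E\langle\nabla_X\chi,H^E\rangle=O(\mathrm e^{-p}\|E\|_F). \tag{9}$$
Together with (8), this proves the claim. ∎

### A.3 Proof of Theorem 11

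**Part (a).** We work under $\bar{\mathbb P}$. Fix $R$, and write $t=t_R$ and $Q=t\sqrt{|R|}+t^2$. We use the tail bound in (8) fewer than ten times, each time with $2t$ in place of $t$. The total failure probability is then at most $\mathrm e^{-t^2}=\alpha\pi_R$.

Let $\xi_e=\xi(E_e)$, $\xi_R=(\xi_e)_{e\in R}$ and $v_e^0=-\langle H^e,\nabla_X\xi_e\rangle$. Applying (3) to $\chi\xi_eH^e$ gives
$$\bar{\mathbb E}\xi_e^2=\bar{\mathbb E}v_e^0+O(\mathrm e^{-p}).$$

The norm $|\xi_R|$ is a supremum of functions $\xi(E)$ with $\|E\|_F=1$, so it is $C$-Lipschitz. By (8) and (9), $\bar{\mathbb E}|\xi_R|^2\le C|R|/p$. Hence $p|\xi_R|^2$ lies within $CQ$ of its mean, and $|\xi_R|\le C(\sqrt{|R|}+t)/\sqrt p$.

The function $-pv_e^0$ is the derivative of $\xi_e$ with respect to $Y$ in the direction $\sqrt pH^e$. Since $J\otimes E_e$ is an admissible factor of a monomial, this derivative is again $E_e$-regular. So $p\sum_{e\in R}v_e^0$ is $C|R|$-Lipschitz, and it lies within $C|R|t/\sqrt p\le CQ$ of its mean. Combining these facts,
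$$\Big|\,p\sum_{e\in R}(\xi_e^2-v_e^0)\Big|\le CQ. \tag{10}$$
If $\Delta=0$, then $b_e=\xi_e$ and $v_e=v_e^0$. A union bound over $\mathcal R$ gives the Type 1 error bound.

Now suppose that $\Delta$ is supported in $R$. Put $d=\|\Delta\|_F$ and $\mu=(\mathcal K(\Delta,E_e))_{e\in R}$, so that $(b_e)_{e\in R}=\mu+\xi_R$. We have $|\mu|\le Cd$ on $\mathcal G$. On $\mathcal A$, Lemma 9(a) gives $|\mu|\ge\mathcal K(\Delta,\Delta)/d\ge cd$.

The function $\mathcal K(\Delta/d,E)$ is $E$-regular. The arguments above therefore give
$$p|v_e-v_e^0|\le Cd,\qquad|\mu-\bar{\mathbb E}\mu|\le Cd\,\frac{\sqrt{|R|}+t}{\sqrt p},\qquad|\langle\bar{\mathbb E}\mu,\xi_R\rangle|\le\frac{Cdt}{\sqrt p}.$$
It follows that $p|\langle\mu,\xi_R\rangle|\le Cd(t\sqrt p+|R|)$. For $t^2\le|R|$ this comes from the last two bounds. For $t^2>|R|$ it comes from $|\mu|\le Cd$ and the Cauchy–Schwarz inequality.

With (10), we obtain on $\mathcal A$
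$$\sqrt{|R|}\,L_R\ge cpd^2-Cd\big(t\sqrt p+|R|\big)-CQ\ge\tfrac c2\,pd^2-C'\big(Q+|R|^2/p\big).$$
Since $|R|\le p^{2/3}$, we have $|R|^2/p\le\sqrt{|R|}\le Q$. So $R$ is flagged once $pd^2$ is a large enough multiple of $Q$.

**Part (b).** Let $\eta=C_1\sqrt{(\log p)/p}$. By Lemma 9(b) and a union bound, with probability at least $1-C/p$ the event $\mathcal A$ holds and $\Delta$ is feasible.

Put $D=\hat\Delta-\Delta$. The inequality $\|\hat\Delta\|_1\le\|\Delta\|_1$ gives $\|D\|_1\le2\sqrt k\|D\|_F$. Feasibility of both matrices gives $\mathcal K(D,D)\le2\eta\|D\|_1$.

Let $D'$ keep the $k'=\lfloor\varepsilon p/8\rfloor$ largest coordinates of $D$. Then
$$\|D-D'\|_F\le\|D\|_1/\sqrt{k'}\le2\sqrt{k/k'}\,\|D\|_F .$$
If $k/p$ is small enough, Lemma 9(a) yields
$$\mathcal K(D,D)^{1/2}\ge c\|D'\|_F-C\|D-D'\|_F\ge c'\|D\|_F .$$
Therefore $\|D\|_F\le C\eta\sqrt k$. ∎

### A.4 Proof of Lemma 12

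After multiplying the $w_j$ by a factor slightly larger than one, it suffices to achieve $\sum_jw_jP_j\preceq I$. We normalize the $M_j$ at the end.

If some weight is at least one, label it $w_4$. Then $w_1+w_2+w_3<1$, and we take $L=1$ and $(M_j)=(1,1,2,0)$.

Otherwise $\sum_jw_j<2$, and we may assume $w_1+w_2<1$. Let $f_1,f_2,\dots$ be orthonormal. Start with $M_1=M_2=f_1f_1^\top$ and $M_3=M_4=0$. At stage $i$, the *active pair* is $\{3,4\}$ if $i$ is odd and $\{1,2\}$ if $i$ is even.

We maintain the following properties. All four matrices live on $\operatorname{span}(f_1,\dots,f_i)$, the two active matrices annihilate $f_i$, and on this span
$$\sum_js_jM_j=(-1)^{i-1}a_if_if_i^\top,\qquad\sum_jw_jP_j=I-d_if_if_i^\top,\qquad a_i,d_i>0 .$$
At stage 1 they hold with $a_1=2$ and $d_1=1-w_1-w_2$.

Let $\{j,j'\}$ be the active pair, with $w_j\le w_{j'}$. If $d_i\ge w_j$, add $a_if_if_i^\top$ to $M_j$ and stop. The signed sum is then zero, and the weighted sum of projections is at most $I$.

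Suppose instead that $d_i<w_j$. As the angle between unit vectors $u,u'$ grows from $0$ to $\pi/2$, the smaller eigenvalue of $w_juu^\top+w_{j'}u'u'^\top$ moves continuously from $0$ to $w_j$. So there are unit vectors $u,u'\in\operatorname{span}(f_i,f_{i+1})$ with
$$w_juu^\top+w_{j'}u'u'^\top=d_if_if_i^\top+(w_j+w_{j'}-d_i)f_{i+1}f_{i+1}^\top .$$
Add $(a_i/d_i)w_juu^\top$ to $M_j$ and $(a_i/d_i)w_{j'}u'u'^\top$ to $M_{j'}$. The new vectors are orthogonal to the old ranges of these two matrices, so $P_j$ and $P_{j'}$ increase by $uu^\top$ and $u'u'^\top$. The properties persist with
$$a_{i+1}=(a_i/d_i)(w_j+w_{j'}-d_i),\qquad d_{i+1}=d_i+1-w_j-w_{j'} .$$
Setting $d_0=0$, we have $d_{i+1}=d_{i-1}+2-\sum_lw_l$. Thus the $d_i$ stay positive, and they would tend to infinity if the process never stopped. So it stops.

All later additions to $M_1$ and $M_2$ are orthogonal to $f_1$. We may therefore take $f=f_1$. ∎

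### A.5 Proof of Proposition 13

Constants here depend only on the fixed quantities in the statement. Put
$$k=\Big\lceil\frac{\log\sqrt p}{\log(\Lambda\Gamma)}\Big\rceil,\qquad\delta=c_1\Lambda^{-k},$$
where $c_1$ is a small constant chosen last. Then $k=O(\log p)$, $\delta\ge c_1\Lambda^{-1}p^{-\omega/2}$ and $\sqrt p\,\delta\,\Gamma^{-k}\le c_1$. We show that no test separates $\Delta=0$ from $\Delta=\delta E^*$.

**Step 1: Weights that see only the pole.** For $i=0,\dots,k$, define $z_i\in[0,1)$ and $\gamma_i$ by
$$1-z_i=\frac{1+(\beta-1)i/k}\lambda,\qquad\gamma_i=\frac\delta{2\tau}\cdot\frac{\prod_l(1-z_l)}{\prod_{l\ne i}(z_i-z_l)} .$$
Partial fractions give
$$\sum_i\frac{\gamma_i}{\zeta-z_i}=\frac\delta{2\tau}\prod_l\frac{1-z_l}{\zeta-z_l}.$$
Let $\zeta\to\infty$, and then set $\zeta=1$. Also use the equal spacing of the nodes, $1-z_l\le\beta/\lambda\le1$ and $k!\ge(k/\mathrm e)^k$. This yields
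$$\sum_i\gamma_i=0,\qquad\sum_i\frac{\gamma_i}{1-z_i}=\frac\delta{2\tau},\qquad\sum_i|\gamma_i|\le\frac{\delta\Lambda^k}{2\tau}=\frac{c_1}{2\tau}. \tag{11}$$

On $|\zeta|=r$, each of the $k+1$ factors $|1-z_l|/|\zeta-z_l|$ is at most $1/\Gamma$. Since $r\le\Gamma$, Cauchy's formula shows that every vector-valued $G$ analytic near $|z|\le r$ satisfies
$$\Big|\sum_i\gamma_iG(z_i)\Big|\le\frac\delta{2\tau}\,\Gamma^{-k}\max_{|z|=r}|G(z)|. \tag{12}$$

**Step 2: A path of models.** On $\mathcal H=\mathbb R^2\otimes(\mathbb R^L)^{k+1}$, put $D_j=I_2\otimes\bigoplus_iD_j(z_i)$ and $Z_j=D_j^{-1}-I$. For $\theta\in[0,\pi/2]$, let
$$g=(1,0)\otimes\bigoplus_i\sqrt{|\gamma_i|}\,f,\qquad h_\theta=(\sin\theta,\cos\theta)\otimes\bigoplus_i\operatorname{sgn}(\gamma_i)\sqrt{|\gamma_i|}\,f .$$
We have $I\preceq D_j\preceq\lambda I$. By (4), $D_1$ and $D_2$ agree on $g$ and on $h_\theta$. By (11), for small $c_1$,
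$$g^\top D_1g=h_\theta^\top D_1h_\theta\le\tfrac12,\qquad g^\top D_1h_\theta=\sin\theta\sum_i\gamma_i\Big(1-\tau+\frac\tau{1-z_i}\Big)=\frac\delta2\sin\theta .$$

For large $p$ we have $2+\dim\mathcal H\le m$. Split an observation as $(y,x,x')\in\mathbb R^2\times\mathcal H\times\mathbb R^{p'}$, where $p'\ge p-m$. Let $\eta=(1,-1,0,0)$. In cell $j$, take
$$y\sim N\big(0,(1-\eta_j^2g^\top D_1g)^{-1}I_2\big),\qquad x\mid y\sim N\big(\eta_j(y_1g+y_2h_\theta),\,D_j^{-1}\big),$$
and let $x'$ be an independent standard normal vector. The precision matrix of $(y,x)$ is
$$\begin{pmatrix}I_2+\frac12\eta_j^2\,\delta\sin\theta\begin{pmatrix}0&1\\1&0\end{pmatrix}&-\eta_j[g\ \ h_\theta]^\top D_1\\-\eta_jD_1[g\ \ h_\theta]&D_j\end{pmatrix}.$$
It is within $C\sqrt{c_1}$ of $\operatorname{diag}(I_2,D_j)$ in operator norm. Since $\kappa^{-1}<1<\lambda<\kappa$, condition (1) holds for small $c_1$.

We have $\sum_js_j=\sum_js_j\eta_j=0$, $\sum_js_jD_j=0$ and $\sum_js_j\eta_j^2=2$. Therefore
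$$\Delta=\delta\sin\theta\,E^* .$$

Both hypotheses are invariant under orthogonal transformations of the last $p-2$ features, applied to all rows at once. Averaging a test over this group does not increase its worst-case errors. So it suffices to prove
$$\Big|\frac d{d\theta}\mathbb E_\theta\phi\Big|\le Cc_1+o(1) \tag{13}$$
uniformly in $\theta$ and in invariant functions $\phi$ with values in $[0,1]$.

We may assume that $\phi$ has bounded derivatives of all orders in $(x,x')$. Indeed, convolution with a narrow isotropic Gaussian in these variables preserves invariance and changes the two endpoint expectations arbitrarily little.

**Step 3: An identity from invariance.** Index the rows by $a\in\{1,\dots,N\}$, and let $j(a)$ be the cell of row $a$. Let $\mu_a=\mathbb E[x_a\mid y]$. Write $\nabla_a$ for the gradient in $x_a$ and $\partial_{ai}$ for the derivative in $x'_{ai}$.

Invariance under rotations that mix $\mathcal H$ with the $i$th coordinate of $x'$ gives
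$$\sum_{a'}\big(x'_{a'i}\nabla_{a'}-x_{a'}\partial_{a'i}\big)\phi=0 .$$
Apply $\partial_{ai}$, take expectations given $y$, and integrate by parts. This replaces $x'_{a'i}$ by $\partial_{a'i}$ and $x_{a'}$ by $\mu_{a'}+D_{j(a')}^{-1}\nabla_{a'}$. The result is
$$\mathbb E[\nabla_a\phi\mid y]=\sum_{a'}\mathbb E\big[(\mu_{a'}+Z_{j(a')}\nabla_{a'})\,\partial_{ai}\partial_{a'i}\phi\mid y\big]. \tag{14}$$

The function $\partial_{ai}\partial_{a'i}\phi$ is still invariant under rotations that fix coordinate $i$. So (14) can be iterated with distinct coordinates $i_1,\dots,i_m$. For a walk $\mathbf a=(a_0,\dots,a_l)$ on the rows, with repetitions allowed, write $j_u=j(a_u)$ and
$$\partial_{\mathbf a}=\prod_{u=1}^l\partial_{a_{u-1}i_u}\partial_{a_ui_u}.$$
Only the $\mu_a$ depend on $\theta$, so $\frac d{d\theta}\mathbb E\phi=\sum_a\mathbb E[\dot\mu_a^\top\nabla_a\phi]$. After $m$ iterations,
$$\frac d{d\theta}\mathbb E\phi=\sum_{l=1}^m\ \sum_{a_0,\dots,a_l}\mathbb E[t_l(\mathbf a)\,\partial_{\mathbf a}\phi]+\sum_{a_0,\dots,a_m}\mathbb E[t_*(\mathbf a)\,\partial_{\mathbf a}\phi], \tag{15}$$
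where
$$t_l(\mathbf a)=\dot\mu_{a_0}^\top Z_{j_1}\cdots Z_{j_{l-1}}\mu_{a_l},\qquad t_*(\mathbf a)=\dot\mu_{a_0}^\top Z_{j_1}\cdots Z_{j_m}D_{j_m}(x_{a_m}-\mu_{a_m}).$$
In $t_*$, the last gradient has been integrated by parts.

**Step 4: Bounding a sum over walks.** Let $1\le l\le m$, and let $t(\mathbf a)$ be functions of the variables $y$ and $x$ with $\mathbb Et(\mathbf a)^2\le T(j_0,\dots,j_l)$. We claim that
$$\Big(\sum_{\mathbf a}\mathbb E[t(\mathbf a)\,\partial_{\mathbf a}\phi]\Big)^2\le2lp\sum_{j_0,\dots,j_l}w_{j_0}\cdots w_{j_l}\,T(j_0,\dots,j_l). \tag{16}$$

By invariance, the sum on the left is the same for all $(p')_l=p'(p'-1)\cdots(p'-l+1)$ choices of distinct $i_1,\dots,i_l$. Averaging over these choices and integrating by parts in $x'$ shows that it equals $\mathbb E[\phi\,\Psi]$, where
$$\Psi=\frac1{(p')_l}\sum_{i_1,\dots,i_l\ \mathrm{distinct}}\ \sum_{\mathbf a}t(\mathbf a)\prod_{u=1}^l\big(x'_{a_{u-1}i_u}x'_{a_ui_u}-\mathbf 1\{a_{u-1}=a_u\}\big).$$
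So it suffices to bound $\mathbb E\Psi^2$.

The factors in the product are centered, and factors in different coordinates are independent. Two factors in the same coordinate have covariance equal to the number of orientations in which their pairs of rows agree. Hence
$$\mathbb E\Psi^2=\frac1{(p')_l}\sum_{\mathbf a,\mathbf a'}\mathcal N(\mathbf a,\mathbf a')\,\mathbb E[t(\mathbf a)t(\mathbf a')]\le\frac1{(p')_l}\sum_{\mathbf a}\mathbb Et(\mathbf a)^2\sum_{\mathbf a'}\mathcal N(\mathbf a,\mathbf a').$$
Here $\mathcal N(\mathbf a,\mathbf a')$ counts the ways to reorder and reorient the steps of $\mathbf a$ so as to obtain $\mathbf a'$. The inequality uses the symmetry of $\mathcal N$.

The inner sum counts Euler trails, viewed as sequences of half-edges, in the multigraph traced by $\mathbf a$. If row $v$ occurs $k_v$ times in $\mathbf a$, it carries at most $2k_v$ half-edges. A trail has at most $2l$ choices for its first half-edge. After its $u$th arrival at $v$, it has at most $2k_v-2u+1$ ways to leave. So
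$$\sum_{\mathbf a'}\mathcal N(\mathbf a,\mathbf a')\le2l\prod_v(2k_v-1)!!=2l\prod_{u=0}^l\big(1+2\,\#\{u'<u:a_{u'}=a_u\}\big).$$

Fix the cells $j_0,\dots,j_l$, and sum the last product over $a_l,a_{l-1},\dots,a_0$ in this order. The sum over $a_u$ contributes at most $n_{j_u}+2m\le w_{j_u}(p-2m)$. Since $(p')_l\ge(p-2m)^l$, this proves (16).

**Step 5: Summing the expansion.** The $Z_j$ act trivially on the factor $\mathbb R^2$ of $\mathcal H$, and in that factor $\dot h_\theta$ is orthogonal to $h_\theta$. Therefore
$$t_l(\mathbf a)=\eta_{j_0}\eta_{j_l}\,y_{a_02}\,y_{a_l1}\cos\theta\sum_i\gamma_i\,f^\top Z_{j_1}(z_i)\cdots Z_{j_{l-1}}(z_i)f,$$
and $\mathbb E[y_{a_02}^2y_{a_l1}^2]\le4$.

Let $G(z)$ be the vector indexed by $(j_1,\dots,j_{l-1})$ with entries
$$\sqrt{w_{j_1}\cdots w_{j_{l-1}}}\;f^\top Z_{j_1}(z)\cdots Z_{j_{l-1}}(z)f .$$
Repeated use of (6) gives $|G(z)|^2\le q^{l-1}$ for $|z|\le r$. By (12) and (16), the $l$th term of (15) has absolute value at most
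$$C\sqrt{lp}\;q^{(l-1)/2}\,\delta\,\Gamma^{-k}\le Cc_1\sqrt l\,q^{(l-1)/2}.$$
These bounds sum to at most $Cc_1$.

For the remainder, $D_{j_m}(x_{a_m}-\mu_{a_m})$ is independent of $y$ and has covariance $D_{j_m}\preceq\lambda I$. Thus
$$\mathbb Et_*(\mathbf a)^2\le2\lambda\,|Z_{j_m}\cdots Z_{j_1}\dot h_\theta|^2 .$$
Apply (6) at the nodes $z_i$, and then (16). The remainder is at most $C\sqrt{mp\,q^m}$, which tends to zero because $m\ge\log^2p$.

This proves (13). For small $c_1$ and large $p$, every invariant test has $|\mathbb E_{\pi/2}\phi-\mathbb E_0\phi|\le1/4$. Its two errors therefore sum to at least $3/4$, and $\delta^*\ge\delta$. ∎
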